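\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newcommand{\dsC}{\mathbb C}
\newcommand{\dsN}{\mathbb N}
\newcommand{\scM}{\mathcal M}
\newcommand{\scR}{\mathcal R}
\newcommand{\scE}{\mathcal E}
\newcommand{\scH}{\mathcal H}
\newcommand{\bS}{\mathbf S}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\Orth}{\operatorname{O}}
\newcommand{\GL}{\operatorname{GL}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Equivariant Polynomial Features\\ via Band-Limited Repeated Squaring}
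\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct bases for the equivariant polynomial maps of degree $D$ between finite-dimensional semisimple complex representations. Like the isotypic bases of Liu and Kileel, they respect the Cauchy decomposition, but every element is given by a formula and none is selected by a rank test. For a fixed compact Lie group that is connected or has semisimple identity component, the cost of evaluating an element is polynomial in the input and output dimensions and logarithmic in $D$. The previous bound was $O((D+2)^{2n})$, where $n$ is the input dimension. For any group and a fixed list of irreducible types, the cost is $O(n+\log D)$. The main tool is a nonabelian vector balancing theorem, which shows that an invariant kernel keeps full rank when it is repeatedly squared and truncated at a frequency independent of $D$. We also show that initial segments of the new bases are minimal homogeneous generators. A change of basis is necessary: already for $\SO(3)$, the tableau basis of Liu and Kileel contains elements that specialize to the permanent.
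\end{abstract}

\section{Introduction}\label{sec:intro}

Rotating a molecule rotates the forces on its atoms and preserves its energy. A learned model can be made to obey such laws exactly by assembling it from polynomial features that obey them. The features are then evaluated on every data point, so the choice of features determines much of the cost of the model.

To make this precise, let $X$ and $Y$ be finite-dimensional semisimple complex representations of a group $G$. A \emph{covariant} is a polynomial map $Q\colon X\to Y$ such that
\[
  Q(gx)=gQ(x)\qquad\text{for all }g\in G,\ x\in X.
\]
The covariants form a graded module $\scM(X,Y)$ over the algebra $\scR(X)$ of invariant polynomials, with homogeneous pieces $\scM^D(X,Y)=\Hom_G(\Sym^DX,Y)$. One may assume that $Y=H_\nu$ is irreducible.

Liu and Kileel \cite[Theorem~3.4]{LK} recently gave a basis for $\scM^D(X,H_\nu)$ that separates the action of $G$ from the multiplicities of the irreducible types in $X$, and used it to compute minimal generators. Their construction has two expensive parts. One tensor factor of each basis element is found by randomized rank selection. Moreover, their bound for evaluating one element is $O((D+2)^{2n})$ operations, where $n=\dim X$ \cite[Proposition~3.7]{LK}. The growth in $n$ cannot be made polynomial by a better analysis unless $\mathrm{VP}=\mathrm{VNP}$, as we show in Proposition~\ref{prop:permanent}.

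Our main contribution is a basis with the same separation of multiplicities, valid under the same hypotheses, whose elements are written down directly (Theorem~\ref{thm:basis}). Let $G$ be a compact Lie group that is connected or has semisimple identity component. Then each element can be evaluated with
\begin{equation}\label{eq:headline}
  O_G\!\left((n+\dim H_\nu)^{3\dim G+2}\,\log(D+2)\right)
\end{equation}
arithmetic operations. For an arbitrary group, if the irreducible types are fixed and only their multiplicities grow, the cost is $O(n+\log(D+2))$ (Proposition~\ref{prop:cost}). The dependence on $D$ is optimal, since a multiplication at most doubles the degree. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\toprule
 & Liu and Kileel \cite{LK} & This paper\\
\midrule
Basis elements & found by rank selection & given by Eq.~\eqref{eq:Q}\\
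Intermediate weights & bounded linearly in $D$ & bounded independently of $D$\\
Evaluation, $G$ as in Eq.~\eqref{eq:headline} & $O((D+2)^{2n})$ & $\operatorname{poly}(n,\dim H_\nu)\log(D+2)$\\
Evaluation, fixed types & $O((D+2)^{2n})$ & $O(n+\log(D+2))$\\
\bottomrule
\end{tabular}
\caption{The two bases for $\scM^D(X,H_\nu)$. The constants in the middle column are absolute. Those in the last column depend on $G$, and in the last row also on the types.}
\label{tab:compare}
\end{table}

The construction computes a high power of an invariant kernel by repeated squaring, and after each squaring it discards all frequencies on $G$ above a fixed cutoff. This changes the kernel. Our main technical result, a vector balancing theorem for tensor products (Theorem~\ref{thm:balancing}), implies that the truncated kernel nevertheless produces every covariant. As in \cite{LK}, costs count operations on complex numbers, with tables of representation-theoretic constants precomputed. We make no claim about bit complexity or conditioning.

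Section~\ref{sec:prior} reviews the closest earlier work. Section~\ref{sec:theory} presents the bases, their evaluation, and the consequences for minimal generators. Section~\ref{sec:groups} treats particular groups, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:tools} develops the tools, and Appendix~\ref{app:proofs} contains the remaining proofs.

\section{Evaluation of invariants and covariants in prior works}\label{sec:prior}

\begin{example}[Isotypic bases]\label{ex:LK}
Let $X=\bigoplus_\lambda H_\lambda^{\oplus m_\lambda}$ be the isotypic decomposition, and write $\bS_\pi$ for Schur functors. Liu and Kileel \cite[Theorem~3.4]{LK} take product bases in
\begin{equation}\label{eq:LK}
  \scM^D(X,H_\nu)\cong\bigoplus_{\pi,\mu}
  \Hom_G\Bigl(\bigotimes_\lambda H_{\mu_\lambda},H_\nu\Bigr)
  \otimes\bigotimes_\lambda\Hom_G\bigl(\bS_{\pi_\lambda}(H_\lambda),H_{\mu_\lambda}\bigr)
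  \otimes\bigotimes_\lambda\bS_{\pi_\lambda}(\dsC^{m_\lambda}).
\end{equation}
Here $\pi=(\pi_\lambda)_\lambda$ is a tuple of partitions of total size $D$, and $\mu=(\mu_\lambda)_\lambda$ is a tuple of irreducible labels. They represent the three factors by a tensor train $C$, tensor trees $L_\lambda$, and Young-symmetrized semistandard tableaux $T_\lambda$. The resulting covariant is $C(\bigotimes_\lambda L_\lambda(T_\lambda(x)))$.
\end{example}

\begin{example}[Circuits for generators and projections]
For a connected reductive group of constant dimension, Mulmuley \cite[Theorems~1.5 and~9.9]{Mulmuley} encodes a generating set for $\scR(X)$ in one circuit of size polynomial in $n$. The encoded family need not be independent or minimal. Van den Berg et al.\ \cite[Theorem~1.1]{BDGIL} project circuits on spaces of forms onto $\GL_k$-isotypic components, with an overhead polynomial in the degree for fixed $k$. The restriction on the group matters. By Garg et al.\ \cite[Theorem~1.11]{Garg}, the invariants of $\operatorname{SL}_{4k}(\dsC)$ on $(\dsC^{4k})^{\otimes4}$ have no generating set with an encoding of size polynomial in $k$, unless $\mathrm{VP}=\mathrm{VNP}$.
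\end{example}

\begin{example}[Products of generators and invariant kernels]
For a single fixed $X$, products of generators contain a basis whose elements cost $O(\log D)$ operations. This requires the generators and their relations, and the implied constant depends on them. Alternatively, one can work with invariant kernels. D\'iaz et al.\ \cite{Diaz} study the ranks of such kernels, and evaluate them efficiently for permutation actions.
\end{example}

\begin{example}[Vector balancing]
Vectors of length at most one in a $\delta$-dimensional normed space can be signed so that their sum has length at most $\delta$ \cite{BG}. Jansen and Rohwedder \cite{JR} use balancing to halve solutions of integer programs, which they then solve by repeated convolution on a bounded window. Covariant monomials of a torus are solutions of an integer program. Our recursion is a nonabelian counterpart of their method, where there are no monomials to split.
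\end{example}

\section{Bases and minimal generators from band-limited kernels}\label{sec:theory}

It is no restriction to take $G$ compact. Indeed, the Zariski closure of the image of $G$ in $\GL(X\oplus H_\nu)$ is reductive, because it has a faithful semisimple representation. A maximal compact subgroup is Zariski dense in it, so has the same subrepresentations and covariants. From now on $G$ is a compact Lie group of dimension $\delta$, with identity component $G^0$ and Haar probability measure $dg$. Finite-dimensional representations are unitary and carry orthonormal coordinates.

Fix generators $\varpi_j$ for the monoid of dominant weights of $G^0$, which is finitely generated. Fix an $\operatorname{Ad}(G)$-invariant inner product on the Lie algebra, and scale it up until
\begin{equation}\label{eq:normalization}
  \text{the injectivity radius of $G^0$ is at least $1$}\qquad\text{and}\qquad\sum_j|\varpi_j|\le1.
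\end{equation}
The \emph{bandwidth} $w(V)$ of a representation is the largest length of one of its weights. Equivalently, it is the largest operator norm on $V$ of a Lie algebra element of length at most one. Put $w_\mu=w(H_\mu)$ and $h_\mu=\dim H_\mu$. In any representation, $P_b$ denotes the projection onto the isotypic components with $w_\mu\le b$. Let $\scE_b$ be the space of functions on $G$ spanned by the matrix coefficients of these $H_\mu$. We need the following elementary properties.

\begin{lemma}\label{lem:basic}
We have $w(V^*)=w(V)$, $w(V\otimes V')\le w(V)+w(V')$, $\scE_a\scE_b\subseteq\scE_{a+b}$, and
\begin{equation}\label{eq:triangle}
  P_b(V\otimes V')\subseteq(P_{b+w(V')}V)\otimes V'.
\end{equation}
The projection $P_b$ is the same for $G$ and $G^0$. For $b\ge1$, $\dim\scE_b=\sum_{w_\mu\le b}h_\mu^2=O_G(b^\delta)$.
\end{lemma}
\begin{proof}
Weights change sign under duality and add under tensor products. If $H_\beta$ occurs in $H_\alpha\otimes V'$, then $H_\alpha$ occurs in $H_\beta\otimes V'^*$, which gives Eq.~\eqref{eq:triangle}. The $G^0$-constituents of $H_\mu$ are conjugate under $G$, so all have bandwidth $w_\mu$. If $G^0$ has rank $k$, it has $O(b^k)$ dominant weights of length at most $b$, each with squared dimension $O(b^{\delta-k})$ by Weyl's formula. Passing from $G^0$ to $G$ multiplies $\dim\scE_b$ by at most $[G:G^0]$.
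\end{proof}

The next result says that a constituent of small bandwidth in a long tensor product can be assembled from two halves of small bandwidth. The bound does not depend on the number of factors. For a set $S$ of indices, write $V_S=\bigotimes_{i\in S}V_i$.

\begin{theorem}[Nonabelian vector balancing]\label{thm:balancing}
Let $V=V_1\otimes\dots\otimes V_d$, where $w(V_i)\le\omega$ for all $i$ and $\omega\ge1$. Fix any family of disjoint pairs in $\{1,\dots,d\}$, and call $S\subseteq\{1,\dots,d\}$ \emph{splitting} if it contains exactly one member of each pair. Then for every $a\ge0$,
\[
  P_aV\subseteq\sum_{S\ \mathrm{splitting}}P_bV_S\otimes P_bV_{S^c},
  \qquad b=\frac a2+(\delta+5)\omega.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:balancing}.
\end{proof}

\subsection{Vector space bases}

View $x\in X=\bigoplus_\lambda H_\lambda^{\oplus m_\lambda}$ as a tuple of $h_\lambda\times m_\lambda$ matrices $x_\lambda$. The group $G$ multiplies them on the left, and $\Pi=\prod_\lambda\GL_{m_\lambda}(\dsC)$ acts on functions by $(uf)(x)=f(xu)$. Put
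\[
  r_\lambda=\min\{h_\lambda,m_\lambda\},\qquad I=\{(\lambda,k):1\le k\le r_\lambda\}.
\]
A \emph{shape} is a tuple $\pi=(\pi_\lambda)_\lambda$ of partitions, where $\pi_\lambda$ has at most $r_\lambda$ parts. It is determined by the vector $c(\pi)\in\dsN_0^I$ whose $(\lambda,k)$ entry counts the columns of height $k$ in $\pi_\lambda$. Let $\scM_\pi$ be the $\Pi$-isotypic component of $\scM(X,H_\nu)$ of type $\bigotimes_\lambda\bS_{\pi_\lambda}(\dsC^{m_\lambda})$. This is the sum over $\mu$ in Eq.~\eqref{eq:LK}. The type occurs with multiplicity
\[
  N_\pi=\dim\Hom_G\Bigl(\bigotimes_\lambda\bS_{\pi_\lambda}(H_\lambda),H_\nu\Bigr),
\]
which is determined by characters.

Our basis has three ingredients. The first is a family of kernels. Define the cutoff $B$ by
\begin{equation}\label{eq:cutoff}
  W=\max\Bigl\{1,\sum_{(\lambda,k)\in I}k\,w_\lambda\Bigr\},\qquad
  B=\max\{w_\nu,\ 2(\delta+6)W\}.
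\end{equation}
For $x,y\in X$, let $\Delta_{\lambda,k}(x,y)$ be the leading $k\times k$ minor of $y_\lambda^*x_\lambda$, and write $\Delta^\epsilon=\prod_{i\in I}\Delta_i^{\epsilon_i}$. Define
\begin{equation}\label{eq:recursion}
  K_0=1,\qquad K_{2c+\epsilon}=P_B\bigl(\Delta^\epsilon K_c^2\bigr)
  \qquad(c\in\dsN_0^I,\ \epsilon\in\{0,1\}^I),
\end{equation}
where $P_B$ acts on polynomials in $x$ for each fixed $y$.

The second ingredient replaces the tableaux. For a partition $\sigma$ with at most $m$ parts, let $\Sigma(\sigma,m)$ be the set of arrays $s=(s_{ij})_{1\le i<j\le m}$ of nonnegative integers with the following property. Whenever a path of positions runs from $(a,a+1)$ to $(b-1,b)$, increasing one coordinate by one at each step, the entries on it sum to at most $\sigma_a-\sigma_b$. These are the lattice points of the Feigin--Fourier--Littelmann--Vinberg polytope \cite{FFL}, and they are in explicit bijection with semistandard tableaux \cite{ABS}. Let
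\[
  u_s=I_m+\sum_{i<j}s_{ij}E_{ji},
\]
where the $E_{ji}$ are matrix units. For a tuple $s=(s_\lambda)_\lambda$, put $u_s=(u_{s_\lambda})_\lambda\in\Pi$.

The third ingredient replaces rank selection. Given $D$ and $t\in\dsC$, define $y(t)\in X$ and $z(t)\in H_\nu$ by requiring that the $n+h_\nu$ coordinates of $(\overline{y(t)},z(t))$ be
\[
  t,\quad t^{D+2},\quad t^{(D+2)^2},\quad\dots.
\]
Call the coordinates on $X$ and $H_\nu$ \emph{algebraic} if a dense subset of $G$ acts on these spaces by matrices with algebraic entries. The usual Cartesian and spherical coordinates for $\SO(3)$ are examples.

\begin{theorem}[Band-limited isotypic basis]\label{thm:basis}
The following holds for all $\zeta\in\dsC$ outside a countable set, and for every transcendental $\zeta$ if the coordinates are algebraic. For any $D\in\dsN_0$, let
\begin{itemize}[leftmargin=2.5em]
  \item $\pi$ run through the shapes of total size $D$,
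  \item $j$ run through $1,\dots,N_\pi$,
  \item $s$ run through $\prod_\lambda\Sigma(\pi_\lambda,m_\lambda)$.
\end{itemize}
Then the covariants
\begin{equation}\label{eq:Q}
  Q_{\pi,j,s}(x)=\int_GK_{c(\pi)}\bigl(g\,x\,u_s,\ y(\zeta^j)\bigr)\;g^{-1}z(\zeta^j)\,dg
\end{equation}
are a basis for $\scM^D(X,H_\nu)$. Those with a given $\pi$ are a basis for $\scM_\pi$.
\end{theorem}
\begin{proof}[Sketch]
Products of the leading minors of the $x_\lambda$ span the highest weight vectors for $\Pi$. Theorem~\ref{thm:balancing} expresses the low-frequency part of this space in degree $2c+\epsilon$ through the low-frequency part in degree $c$. Since the kernels are positive semidefinite, no cancellation occurs when they are multiplied, so the functions $K_c(\cdot,y)$ span the whole low-frequency part. The parameters $\zeta^j$ then select a basis of highest weight covariants, and the matrices $u_s$ extend it to $\scM_\pi$. Appendix~\ref{app:basis} gives the complete argument.
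\end{proof}

\begin{definition}\label{def:data}
The \emph{kernel data} of $Q_{\pi,j,s}$ are the vector $c(\pi)$, the points $y=y(\zeta^j)$ and $z=z(\zeta^j)$, and the first $r_\lambda$ columns of each $u_{s_\lambda}$.
\end{definition}

\begin{example}
Let $G=\SO(3)$ act on $m$ vectors $v_1,\dots,v_m\in\dsC^3$, and take trivial output and $\pi=(2)$. Then $N_\pi=1$. The array $s$ vanishes outside its first row, and $\sum_js_{1j}\le2$. Up to a common scalar, the basis consists of the $\binom{m+1}2$ invariants $v\cdot v$, where $v=v_1+\sum_{j\ge2}s_{1j}v_j$.
\end{example}

To evaluate Eq.~\eqref{eq:Q}, we never expand a kernel as a polynomial. We only track its values along one orbit. Put $\Gamma=\dim\scE_{3B}$, and choose $g_1,\dots,g_\Gamma\in G$ such that evaluation at these points is an isomorphism $\scE_{3B}\to\dsC^\Gamma$. Let $\ell_1,\dots,\ell_\Gamma$ be the corresponding Lagrange basis. We precompute three tables, none of which depends on $D$:
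\begin{itemize}[leftmargin=2.5em]
  \item the matrices of the $g_a$ on the $H_\lambda$,
  \item the matrix $\Phi$, in the basis $\ell_a$, of the orthogonal projection onto $\scE_B$,
  \item the operators $Z_a=\int_G\ell_a(g)\,g^{-1}\,dg$ on $H_\nu$.
\end{itemize}

\begin{algorithm}[\texttt{evaluate\_covariant}]\label{alg:evaluate}\phantom{}
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=2.4cm]
\item[\textbf{Input:}] the kernel data of $Q_{\pi,j,s}$ and a point $x\in X$.
\item[\textbf{Output:}] the vector $Q_{\pi,j,s}(x)$.
\item Compute the first $r_\lambda$ columns of each matrix in $x'=xu_s$.
\item Compute $\Delta_i(g_ax',y)$ for all $i\in I$ and $1\le a\le\Gamma$.
\item Write $c(\pi)=\sum_{l<L}2^l\epsilon_l$ with $\epsilon_l\in\{0,1\}^I$ and $L$ minimal. Set $f=(1,\dots,1)\in\dsC^\Gamma$. For $l=L-1,\dots,0$, replace $f$ by $\Phi\bigl(\Delta^{\epsilon_l}(g_ax',y)f_a^2\bigr)_a$.
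\item Return $\sum_af_aZ_az$.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Storage and evaluation]\label{prop:cost}
Let $n=\dim X\ge1$ and $r=\max_\lambda r_\lambda$. The tables have $O(\Gamma^2)$ entries. The kernel data have $O(n+h_\nu)$ entries, and $y,z$ are obtained from $\zeta$ and $j$ with $O((n+h_\nu)\log(D+2))$ operations. Algorithm~\ref{alg:evaluate} is correct and uses
\begin{equation}\label{eq:cost}
  O\bigl(nr+\Gamma^2(r^2+\log(D+2))\bigr)
\end{equation}
additions and multiplications. These constants are absolute. In particular:
\begin{enumerate}
\item[(i)] If $G$, $\nu$, and the set of types occurring in $X$ are fixed, the cost is $O(n+\log(D+2))$.
\item[(ii)] If $G^0$ is semisimple, the cost is bounded by Eq.~\eqref{eq:headline}. The same bound holds for connected $G$, if the bases of the nonzero spaces $\scM_\pi$ are constructed using $[G,G]$ in place of $G$.
\end{enumerate}
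\end{proposition}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

\subsection{Minimal homogeneous generators}

Liu and Kileel ask whether redundant generators can be recognized from their combinatorial data \cite[Section~6]{LK}. For our basis, one integer per shape suffices. Put $\mathcal J=\scR_+(X)\scM(X,H_\nu)$ if $H_\nu$ is nontrivial, and $\mathcal J=\scR_+(X)^2$ otherwise, where $\scR_+(X)$ is spanned by the homogeneous invariants of positive degree. The space $\mathcal J$ is $\Pi$-stable. Let $b_\pi\le N_\pi$ be the number of irreducible $\Pi$-summands of $\scM_\pi/(\mathcal J\cap\scM_\pi)$.

\begin{corollary}[Generators as initial segments]\label{cor:generators}
For all $\zeta$ outside a countable set, and for every transcendental $\zeta$ in algebraic coordinates, the covariants $Q_{\pi,j,s}$ of positive degree with $j\le b_\pi$ minimally generate
\[
  \begin{cases}
    \scM(X,H_\nu)\text{ as an $\scR(X)$-module},&H_\nu\text{ nontrivial},\\
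    \scR(X)\text{ as a $\dsC$-algebra},&H_\nu\text{ trivial}.
  \end{cases}
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:basis}.
\end{proof}

We do not give a formula for $b_\pi$. Determining it may still require a rank computation.

\subsection{Extensions of the construction}

Theorem~\ref{thm:basis} merges the labels $\mu$ in Eq.~\eqref{eq:LK}, whose weights grow with $D$. They can be retained at polynomial cost.

\begin{proposition}[Bases with prescribed intermediate labels]
Let $G$ be fixed, and either connected or with $G^0$ semisimple. The three factors in Eq.~\eqref{eq:LK} have bases for which every product basis element is evaluated with a number of operations polynomial in $n$ and $D$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:basis} to the input $H_\lambda^{\oplus m_\lambda}$ and the output $H_{\mu_\lambda}$. By Eq.~\eqref{eq:product}, the basis of shape $\pi_\lambda$ is a product basis for the second and third factors. For the first factor, use the trains of Clebsch--Gordan tensors in \cite[Appendix~A.2]{LK}, which have at most $n$ vertices. All irreducible representations involved occur in $X^{\otimes d}$ for some $d\le D$. Their bandwidth for the semisimple part of $G^0$ is $O_G(nD)$ (see Appendix~\ref{app:cost}), so their dimensions are polynomial in $nD$ by Lemma~\ref{lem:basic}. This bounds the cost of the train, and Proposition~\ref{prop:cost}(ii) bounds the cost of its inputs.
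\end{proof}

Transcendental parameters can be traded for random integers. The determinant expressing independence of $N_\pi$ highest weight covariants is a polynomial of degree at most $N_\pi(D+1)$ in the coordinates of the $N_\pi$ pairs $(\bar y,z)$. It is nonzero by Theorem~\ref{thm:basis}. Independent uniform coordinates in $\{1,\dots,M\}$ therefore fail with probability at most $N_\pi(D+1)/M$ \cite{Schwartz}. Reducible outputs and real representations are handled by \cite[Propositions~3.10 and~3.14]{LK}.

\section{Evaluation costs for specific groups}\label{sec:groups}

\subsection{Finite groups and \texorpdfstring{$\Orth(2)$}{O(2)}}

For finite $G$, all bandwidths vanish, so $K_c=\Delta^c$ and $\Gamma=|G|$. There are finitely many types, and the cost is $O_G(n+\log(D+2))$ for every $X$. The group $\Orth(2)$ is not covered by Proposition~\ref{prop:cost}(ii), because its two-dimensional representations have unbounded frequency. Here $\Gamma=O(B)$, so Eq.~\eqref{eq:cost} is polynomial in $n$ and the largest input or output frequency, and logarithmic in $D$.

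\subsection{\texorpdfstring{$\SO(3)$}{SO(3)}}

Measuring distance by the rotation angle satisfies Eq.~\eqref{eq:normalization} and gives $w_\lambda=\lambda$, where $h_\lambda=2\lambda+1$. Thus $B=\max\{\nu,18W\}$. For the benchmark inputs $m(3H_1\oplus2H_2\oplus H_3\oplus H_4)$ of \cite[Section~4.3]{LK} and fixed $\nu$, the general bound $O((D+2)^{70m})$ becomes $O(m+\log(D+2))$. The implied constant is large, so this is an asymptotic gain and not a predicted speedup at the degrees tested there.

The next result shows that the basis of \cite{LK} itself cannot be expected to satisfy Eq.~\eqref{eq:headline}.

\begin{proposition}[The tableau basis contains the permanent]\label{prop:permanent}
Let $G=\SO(3)$, let $H$ be irreducible of odd dimension $h$, and take $X=H^{\oplus h^2}$, trivial output, and $D=h^2$. Let $T$ be the $h\times h$ tableau filled with $1,\dots,h^2$ row by row. For every choice of $C$ and $L$, the basis element of \cite[Theorem~3.4 and Definition~3.5]{LK} with tableau $T$ becomes a nonzero multiple of the $h\times h$ permanent when some variables are set to $0$ or $1$. Hence these elements have no circuits of size polynomial in $n$ and $D$ unless $\mathrm{VP}=\mathrm{VNP}$.
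\end{proposition}
\begin{proof}
See Appendix~\ref{app:permanent}.
\end{proof}

For the same shape, each of our basis elements is a multiple of the $h$-th power of the determinant of the first $h$ columns of $xu_s$.

\section{Conclusion}\label{sec:conclusion}

We gave bases of covariants that respect the Cauchy decomposition and are evaluated by $O(\log D)$ squarings at a bandwidth independent of $D$. For a fixed compact group that is connected or has semisimple identity component, they reduce the dependence on the input dimension from exponential to polynomial. Our results are theoretical, and we have not run numerical experiments.

Three questions stand out. Can the parameters $y,z$ be chosen deterministically as integers of polynomial bit length? Can the kernels and parameters be arranged so that the basis is well conditioned? How far can the cutoff in Eq.~\eqref{eq:cutoff} be lowered before the kernels lose rank?

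\appendix

\section{Balancing, kernels, and interpolation nodes}\label{app:tools}

We first prove Theorem~\ref{thm:balancing}. We then establish one lemma for each of the three ingredients of Eq.~\eqref{eq:Q}.

\subsection{Balancing tensor products}\label{app:balancing}

By Lemma~\ref{lem:basic}, we may assume that $G$ is connected. If $\delta=0$, every $P_b$ is the identity, so assume $\delta\ge1$. Put $b_0=(\delta+4)\omega$. The following test function adapts a construction that Yudin \cite{Yudin} used for sphere packing.

\begin{lemma}\label{lem:test}
There is a continuous function $\psi\ge0$ on $G$, not identically zero, such that
\begin{enumerate}
\item[(i)] if $\psi(g)>0$, then $g=\exp\xi$ for some $\xi$ with $|\xi|<\pi/(2\omega)$;
\item[(ii)] $\int_G\psi(g)\,g\,dg$ acts on each $H_\mu$ by a real scalar $\widehat\psi(\mu)$, and $\widehat\psi(\mu)\le0$ when $w_\mu>b_0$.
\end{enumerate}
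\end{lemma}
\begin{proof}
Let $R=\pi/(4\omega)<1$, let $\rho$ be the distance to the identity, and put $\tau=\max\{R^2-\rho^2,0\}$ and $f=\tau^3$. By Eq.~\eqref{eq:normalization}, $\rho^2$ is smooth on the open unit ball, so $f$ is a $C^2$ class function with $f(g^{-1})=f(g)$. On that ball $|\nabla\rho^2|^2=4\rho^2$. A bi-invariant metric has nonnegative curvature, so the Laplacian comparison theorem gives $\nabla^2\rho^2\le2\delta$ there \cite{Petersen}. Set
\[
  \Lambda=\frac{3(\delta+4)^2}{8R^2}=\frac6{\pi^2}\,b_0^2<b_0^2.
\]
Where $\tau>0$, we have $\rho^2=R^2-\tau$ and hence
\[
  \nabla^2f+\Lambda f\ \ge\ 24\tau(R^2-\tau)-6\delta\tau^2+\Lambda\tau^3
  \ =\ 24\tau\Bigl(R-\frac{(\delta+4)\tau}{8R}\Bigr)^2\ \ge\ 0.
\]
Elsewhere the left side is zero. Therefore the convolution $\psi=(\nabla^2f+\Lambda f)*f$ is nonnegative and vanishes where $\rho\ge2R$. Its integral is $\Lambda(\int f)^2>0$. Minimizing geodesics from the identity are one-parameter subgroups, which proves (i).

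The operator $\int f(g)\,g\,dg$ is self-adjoint and commutes with $G$, so it acts on $H_\mu$ by a real scalar $a_\mu$. The Casimir operator $-\sum_i\xi_i^2$, for an orthonormal basis $\xi_i$, acts by a scalar $\kappa_\mu$. Each $-\xi_i^2$ is positive semidefinite and $\xi_1$ can be any unit vector, so $\kappa_\mu\ge w_\mu^2$. Integration by parts gives $\widehat\psi(\mu)=(\Lambda-\kappa_\mu)a_\mu^2$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:invariant}
In the setting of Theorem~\ref{thm:balancing}, let $v\in V$ be a nonzero invariant. For some splitting $S$, the projection of $v$ onto $P_{b_0}V_S\otimes P_{b_0}V_{S^c}$ is nonzero.
\end{lemma}
\begin{proof}
Let $g_S$ act by $g$ on the factors in $S$ and by the identity on the others. Define
\[
  \phi(g)=\mathbb E_S\langle g_Sv,v\rangle,
\]
where $S$ is a uniformly random splitting set. Suppose $g=\exp\xi$ with $|\xi|<\pi/(2\omega)$, and put $\gamma=\exp(\xi/2)$. Since $\gamma^{-1}$ fixes $v$, we have $g_Sv=\gamma_S\gamma^{-1}_{S^c}v$. The choices defining $S$ are independent across pairs and unpaired indices, so
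\[
  \mathbb E_S\,\gamma_S\gamma_{S^c}^{-1}
  =\bigotimes_{\text{pairs}}\frac{\gamma\otimes\gamma^{-1}+\gamma^{-1}\otimes\gamma}2
  \ \otimes\bigotimes_{\text{unpaired}}\frac{\gamma+\gamma^{-1}}2.
\]
The eigenvalues of $\gamma$ on each $V_i$ have the form $e^{\sqrt{-1}\,\theta}$ with $|\theta|<\pi/4$. The displayed factors are thus Hermitian, with eigenvalues $\cos(\theta-\theta')>0$ or $\cos\theta>0$. It follows that $\phi(g)>0$.

Let $v_{S,\mu}$ be the $\mu$-isotypic component of $v$ for the action $g\mapsto g_S$. By Lemma~\ref{lem:test},
\[
  0<\int_G\psi(g)\phi(g)\,dg=\mathbb E_S\sum_\mu\widehat\psi(\mu)\,\|v_{S,\mu}\|^2.
\]
Hence $v_{S,\mu}\ne0$ for some $S$ and some $\mu$ with $w_\mu\le b_0$. This component is invariant under the diagonal action, so it has type $H_\mu^*$ for the action on $V_{S^c}$. It therefore lies in $P_{b_0}V_S\otimes P_{b_0}V_{S^c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balancing}]
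We reduce to invariants by adjoining extra factors, as in the shifting trick for moment polytopes \cite[Appendix]{Ness}. The sum $J$ in the statement is a subrepresentation of $V$. If $P_aV\not\subseteq J$, then $J^\perp$ contains an irreducible $H$ with $w(H)\le a$. Write the highest weight of $H^*$ as $\eta=\sum_jk_j\varpi_j$ with $k_j\in\dsN_0$. Then $V'=\bigotimes_jH_{\varpi_j}^{\otimes k_j}$ contains $H^*$, so there is a nonzero invariant $v\in H\otimes V'$. It is orthogonal to $J\otimes V'$.

Pair off equal factors of $V'$, leaving at most one unpaired for each $j$. These factors have bandwidth at most $1\le\omega$. Lemma~\ref{lem:invariant}, applied to $V\otimes V'$, gives splitting sets $S$ for $V$ and $S'$ for $V'$ such that $v$ is not orthogonal to
\begin{equation}\label{eq:shift}
  P_{b_0}(V_S\otimes V'_{S'})\otimes P_{b_0}(V_{S^c}\otimes V'_{S'^c}).
\end{equation}
The bandwidth of a tensor product of irreducible representations of a connected group is the length of the sum of their highest weights. For $V'_{S'}$ and for $V'_{S'^c}$, this sum has the form $\eta/2+\sum_j\theta_j\varpi_j$ with $|\theta_j|\le1/2$. Its length is at most $(a+1)/2$ by Eq.~\eqref{eq:normalization}. Since $b_0+(a+1)/2\le b$, Eq.~\eqref{eq:triangle} shows that the space in Eq.~\eqref{eq:shift} lies in $J\otimes V'$. This is a contradiction.
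\end{proof}

\subsection{Products and truncations of kernels}

By a \emph{kernel} we mean a finite sum $K(x,y)=\sum_if_i(x)\overline{f_i(y)}$, with $f_i\in\dsC[X]$, that satisfies $K(gx,gy)=K(x,y)$ for all $g\in G$. Let $\scH(K)$ be the span of the polynomials $K(\cdot,y)$ for $y\in X$. A product of subspaces of $\dsC[X]$ means the span of the products of their elements. The statement about products below is a finite-dimensional case of a theorem of Aronszajn \cite{Aronszajn}.

\begin{lemma}\label{lem:kernel}
We have $\scH(K)=\operatorname{span}_i\{f_i\}$. If $K,K'$ are kernels, then so are $KK'$ and $P_BK$, and
\[
  \scH(KK')=\scH(K)\scH(K'),\qquad \scH(P_BK)=P_B\scH(K).
\]
\end{lemma}
\begin{proof}
Clearly $\scH(K)\subseteq\operatorname{span}\{f_i\}$. If a linear functional $\ell$ vanishes on $\scH(K)$, then $\sum_i\ell(f_i)\overline{f_i(y)}=0$ for all $y$. Conjugating and applying $\ell$ gives $\sum_i|\ell(f_i)|^2=0$. This proves the first claim, and multiplying out $KK'$ proves the claim for products.

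Put $\chi=\sum_{w_\mu\le B}h_\mu\chi_\mu$, where $\chi_\mu$ is the character of $H_\mu$. The index set is closed under duality, so $\chi$ is real and $\chi(g^{-1})=\chi(g)$. Schur orthogonality gives $\chi*\chi=\chi$ and
\begin{equation}\label{eq:filter}
  (P_Bf)(x)=\int_G\chi(g)f(gx)\,dg.
\end{equation}
Using the invariance of $K$, we obtain
\[
  \sum_i(P_Bf_i)(x)\overline{(P_Bf_i)(y)}
  =\iint\chi(g)\chi(g')K(g'^{-1}gx,y)\,dg\,dg'
  =\int\chi(g)K(gx,y)\,dg.
\]
The right side is $(P_BK)(x,y)$. It is invariant because $\chi$ is a class function. Thus $P_BK$ is a kernel, and the first claim identifies its span.
\end{proof}

\subsection{Interpolation nodes}

\begin{lemma}[Integer nodes for Schur powers]\label{lem:FFL}
Let $v\in\bS_\sigma(\dsC^m)$ be a highest weight vector. The vectors $u_sv$, for $s\in\Sigma(\sigma,m)$, are a basis.
\end{lemma}
\begin{proof}
The theorem of Feigin, Fourier, and Littelmann \cite{FFL} states that the vectors $\prod_{i<j}E_{ji}^{s_{ij}}v$, for $s\in\Sigma(\sigma,m)$, are a basis for any fixed order of the factors. Here $E_{ji}$ acts through the Lie algebra. Order the factors with $i$ weakly increasing from left to right. All cross terms in the matrix product $\prod(I_m+s_{ij}E_{ji})$ then vanish, so this product is $u_s$. Hence $u_s$ acts by $\prod(1+R_{ij})^{s_{ij}}$, where $R_{ij}=\exp(E_{ji})-1$.

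The vector $\prod R_{ij}^{s_{ij}}v$ equals $\prod E_{ji}^{s_{ij}}v$ plus terms of strictly lower weight, so these vectors are also a basis. By the binomial theorem, each is a linear combination of the $u_{s'}v$ with $0\le s'\le s$ entrywise. All such $s'$ lie in $\Sigma(\sigma,m)$. Thus the $u_sv$ span, and their number equals the dimension.
\end{proof}

The next argument is the one behind the rank extractors of Gabizon and Raz \cite{GR}.

\begin{lemma}[Geometric nodes]\label{lem:geometric}
Let $p$ be a polynomial map from $\dsC$ to an $N$-dimensional vector space, whose values span that space. For all but finitely many $\zeta$, the vectors $p(\zeta),p(\zeta^2),\dots,p(\zeta^N)$ are a basis.
\end{lemma}
\begin{proof}
The coordinates $p_1,\dots,p_N$ are linearly independent polynomials. After a change of basis, their degrees satisfy $e_1<\dots<e_N$. In $\det(p_a(\zeta^j))_{a,j}$, the term indexed by a permutation $\sigma$ has degree $\sum_jje_{\sigma(j)}$ in $\zeta$. By the rearrangement inequality, only the identity attains the largest degree. So the determinant is a nonzero polynomial.
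\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:basis} and Corollary~\ref{cor:generators}}\label{app:basis}

Let $U_{\lambda,k}\cong\Lambda^kH_\lambda^*$ be the span of the maximal minors of the first $k$ columns of $x_\lambda$. For $c\in\dsN_0^I$, put $A_c=\prod_{i\in I}U_i^{c_i}\subseteq\dsC[X]$. Note that $\sum_iw(U_i)\le W$. In the Cauchy decomposition
\[
  \dsC[X]\cong\bigoplus_\pi\bigotimes_\lambda\bS_{\pi_\lambda}(H_\lambda^*)\otimes\bS_{\pi_\lambda}(\dsC^{m_\lambda}),
\]
the highest weight vectors of weight $\pi$ for $\Pi$ form an irreducible representation of $\prod_\lambda\GL(H_\lambda)$. The space $A_{c(\pi)}$ is a nonzero subrepresentation of it, so the two are equal. Hence the highest weight space of $\scM_\pi$ is $\scM_\pi^+=(A_{c(\pi)}\otimes H_\nu)^G$, which has dimension $N_\pi$. With $v_\pi$ a highest weight vector, there is an isomorphism of $\Pi$-modules
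\begin{equation}\label{eq:product}
  \scM_\pi^+\otimes\bigotimes_\lambda\bS_{\pi_\lambda}(\dsC^{m_\lambda})\xrightarrow{\ \sim\ }\scM_\pi,
  \qquad f\otimes uv_\pi\longmapsto\bigl(x\mapsto f(xu)\bigr).
\end{equation}

\paragraph{Halving the degree.}
We claim that, for $c\in\dsN_0^I$ and $\epsilon\in\{0,1\}^I$,
\begin{equation}\label{eq:halving}
  P_BA_{2c+\epsilon}\subseteq A_\epsilon\,(P_BA_c)^2.
\end{equation}
Multiplication is an equivariant surjection from $V=\bigotimes_iU_i^{\otimes(2c_i+\epsilon_i)}$ onto $A_{2c+\epsilon}$, so it maps $P_BV$ onto $P_BA_{2c+\epsilon}$. Form $c_i$ pairs among the copies of each $U_i$, and apply Theorem~\ref{thm:balancing} with $\omega=W$ and $a=B$. Then $b=B/2+(\delta+5)W$, and $b+W\le B$ by Eq.~\eqref{eq:cutoff}.

For a splitting $S$, we have $V_S=Z\otimes E$ and $V_{S^c}=Z\otimes E'$, where $Z=\bigotimes_iU_i^{\otimes c_i}$ and $E\otimes E'=\bigotimes_iU_i^{\otimes\epsilon_i}$. Both $E$ and $E'$ have bandwidth at most $W$. By Eq.~\eqref{eq:triangle},
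\[
  P_bV_S\otimes P_bV_{S^c}\subseteq(P_BZ\otimes E)\otimes(P_BZ\otimes E').
\]
Multiplication maps the right side onto $A_\epsilon(P_BA_c)^2$. This proves Eq.~\eqref{eq:halving}.

\paragraph{The kernels have full rank.}
By the Cauchy--Binet formula, $\Delta_i$ is a kernel with $\scH(\Delta_i)=U_i$. We show by induction on the number of binary digits of $c$ that $K_c$ is a kernel with $\scH(K_c)=P_BA_c$. This is clear for $c=0$. If it holds for $c$, then Lemma~\ref{lem:kernel} shows that $K_{2c+\epsilon}$ is a kernel with
\[
  \scH(K_{2c+\epsilon})=P_B\bigl(A_\epsilon(P_BA_c)^2\bigr).
\]
This space is contained in $P_BA_{2c+\epsilon}$, and contains it by Eq.~\eqref{eq:halving}.

\paragraph{Selecting a basis.}
Fix $\pi$ of total size $D$, put $c=c(\pi)$, and define
\[
  q_{y,z}(x)=\int_GK_c(gx,y)\,g^{-1}z\,dg.
\]
This is the group average of $K_c(\cdot,y)\otimes z$. So the $q_{y,z}$ span $(P_BA_c\otimes H_\nu)^G$, which equals $\scM_\pi^+$ because $w(H_\nu^*)\le B$. Moreover, $q_{y,z}$ is a polynomial in $(\bar y,z)$ with all exponents less than $D+2$. The substitution $(y,z)=(y(t),z(t))$ sends distinct monomials to distinct powers of $t$. The values of a vector-valued polynomial have the same span as its coefficients, so the values of $p(t)=q_{y(t),z(t)}$ still span $\scM_\pi^+$.

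By Lemma~\ref{lem:geometric}, the covariants $p(\zeta^j)$ with $1\le j\le N_\pi$ are a basis for $\scM_\pi^+$, except for finitely many $\zeta$. By Lemma~\ref{lem:FFL}, the $u_sv_\pi$ are a basis for the second factor in Eq.~\eqref{eq:product}. The image of the product basis is $\{Q_{\pi,j,s}\}_{j,s}$. There are countably many shapes, so only countably many $\zeta$ are excluded.

\paragraph{Minimal generators.}
Since $\mathcal J$ is $\Pi$-stable, Eq.~\eqref{eq:product} identifies $\scM_\pi/(\mathcal J\cap\scM_\pi)$ with the tensor product of $\scM_\pi^+/(\mathcal J\cap\scM_\pi^+)$ and $\bigotimes_\lambda\bS_{\pi_\lambda}(\dsC^{m_\lambda})$. The first factor has dimension $b_\pi$. Apply Lemma~\ref{lem:geometric} to the image of $p$ in it. Outside finitely many further $\zeta$, the classes of the $Q_{\pi,j,s}$ with $j\le b_\pi$ are a basis for $\scM_\pi/(\mathcal J\cap\scM_\pi)$. The graded Nakayama lemma now gives the generation statement in Corollary~\ref{cor:generators}.

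\paragraph{Algebraic coordinates.}
Finally, suppose that the coordinates are algebraic. On each homogeneous piece of $\dsC[X]$ or $\dsC[X]\otimes H_\nu$, the matrices of $G$ span a semisimple algebra. A dense subset of $G$ spans the same algebra, which is therefore defined over $\overline{\mathbb Q}$. So are its finitely many central idempotents, among them $P_B$ and the group average. Hence $K_c$ and $p$ have algebraic coefficients, and $\mathcal J$ is spanned by covariants with algebraic coefficients. Each exceptional $\zeta$ above is thus a root of a nonzero minor with coefficients in $\overline{\mathbb Q}$, and cannot be transcendental. \qed

\subsection{Proof of Proposition~\ref{prop:cost}}\label{app:cost}

Put $f_c(g)=K_c(gx',y)$. By Eqs.~\eqref{eq:recursion} and~\eqref{eq:filter}, $f_{2c+\epsilon}$ is the orthogonal projection onto $\scE_B$ of the function
\[
  g\longmapsto\Delta^\epsilon(gx',y)f_c(g)^2.
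\]
This function lies in $\scE_W\scE_B\scE_B\subseteq\scE_{3B}$, so applying $\Phi$ to its samples gives the samples of $f_{2c+\epsilon}$ exactly. Thus Step~3 produces the samples of $f_{c(\pi)}$, and Step~4 returns the integral in Eq.~\eqref{eq:Q}.

All types in $X$ and $H_\nu$ have bandwidth at most $B$. Hence $|I|\le\sum_\lambda h_\lambda^2\le\Gamma$ and $h_\nu^2\le\Gamma$, which bounds the tables. The kernel data have $O(n+h_\nu)$ entries because $\sum_\lambda m_\lambda r_\lambda\le n$. Since $j\le h_\nu(D+1)^n$, binary powering gives $\zeta^j$, and then its successive $(D+2)$-th powers, in $O((n+h_\nu)\log(D+2))$ multiplications.

Step~1 costs $O(\sum_\lambda h_\lambda m_\lambda r_\lambda)=O(nr)$. In Step~2, the leading $r_\lambda\times r_\lambda$ block of $y_\lambda^*g_ax_\lambda'$ costs $O(h_\lambda^2r_\lambda)$. Berkowitz's division-free recursion \cite{Berkowitz} gives all its leading principal minors in $O(r_\lambda^4)$ operations. Both costs are $O(h_\lambda^2r^2)$, so Step~2 costs $O(\Gamma^2r^2)$ in total. Step~3 has $O(\log(D+2))$ rounds of cost $O(\Gamma|I|+\Gamma^2)$, and Step~4 costs $O(\Gamma h_\nu^2)$. This proves Eq.~\eqref{eq:cost}.

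For (i), the inequality $r_\lambda\le h_\lambda$ bounds $r$, $W$, $B$, and $\Gamma$ independently of the multiplicities.

For (ii), first let $G^0$ be semisimple. If $\eta$ is the highest weight of a $G^0$-constituent of $H_\mu$ and $\alpha$ is a simple root, then the $\alpha$-string through $\eta$ gives $\langle\eta,\alpha^\vee\rangle<h_\mu$. Therefore $w_\mu=O_G(h_\mu)$. Since $r_\lambda^2h_\lambda\le(h_\lambda m_\lambda)^{3/2}$, we obtain $W=O_G(n^{3/2})$ and $B=O_G(n^{3/2}+h_\nu)$. Lemma~\ref{lem:basic} gives $\Gamma^2=O_G((n+h_\nu)^{3\delta})$. With $r^2\le n$, Eq.~\eqref{eq:cost} now implies Eq.~\eqref{eq:headline}.

If $G$ is connected, it is generated by its center and the semisimple group $G'=[G,G]$. The center acts by characters on $\bigotimes_\lambda\bS_{\pi_\lambda}(H_\lambda)$ and on $H_\nu$. If the two characters differ, then $\scM_\pi=0$. If they agree, then $\scM_\pi$ is the same for $G$ and $G'$, with the matrices $x_\lambda$ and the group $\Pi$ kept fixed. Neither Appendix~\ref{app:basis} nor the correctness of the algorithm requires the $H_\lambda$ to be pairwise nonisomorphic, so both apply to $G'$. In the operation count, we replace the bound $\sum_\lambda h_\lambda^2\le\Gamma$ by $\sum_\lambda h_\lambda^2r_\lambda^2\le n^2$ and $|I|\le n$. This adds at most $O(\Gamma n^2\log(D+2))$ operations, which is again within Eq.~\eqref{eq:headline}. \qed

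\subsection{Proof of Proposition~\ref{prop:permanent}}\label{app:permanent}

Write $x_{i,j}\in H$ for the input assigned to box $(i,j)$. In \cite[Appendix~A.1]{LK}, $T(x)$ is obtained from the tensor product of these vectors by symmetrizing the rows and then antisymmetrizing the columns. It lies in the one-dimensional space $(\Lambda^hH)^{\otimes h}$, on which $\SO(3)$ acts trivially. Thus $C$ and $L$ only contribute a nonzero scalar, and the basis element is a nonzero multiple of
\[
  \sum_{\sigma_1,\dots,\sigma_h\in\mathfrak S_h}\ \prod_{j=1}^h
  \det\bigl(x_{1,\sigma_1(j)},\dots,x_{h,\sigma_h(j)}\bigr).
\]
Let $x_{1,j}$ be the $j$-th column of a variable matrix $A$. For $i\ge2$, set $x_{i,1}=e_1$ and $x_{i,j}=e_i$ for $j\ge2$.

Fix $\sigma_2,\dots,\sigma_h$. The product vanishes unless the $h-1$ copies of $e_1$ land in distinct determinants. In that case, the determinant with $e_1$ in position $i$ is minus the $i$-th coordinate of its first argument. The one remaining determinant is the first coordinate of its first argument. Summing over $\sigma_1$ therefore gives $(-1)^{h-1}\operatorname{per}(A)$. There are $h!\,((h-1)!)^{h-1}$ admissible choices of $\sigma_2,\dots,\sigma_h$, so the total is a nonzero multiple of $\operatorname{per}(A)$.

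Here $n=h^3$ and $D=h^2$. A permanent of even size is a specialization of the next one of odd size, and the permanent is $\mathrm{VNP}$-complete over $\dsC$ \cite{Valiant}. This proves the last assertion. \qed

\end{document}
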